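\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\tn}[1]{{|\!|\!|} #1 {|\!|\!|}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\mX}{{\mathcal X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{frontmatter}

\title{The cost of keeping the weights balanced in a distributed particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle filter based on distributed resampling with non-proportional allocation runs on $M$ processors with $K$ particles each. It can be safeguarded by monitoring the weights and exchanging particles whenever a processor holds more than a fraction $c/M$ of the total. We determine how many particles this requires, when any two processors can communicate and exchanges are planned before local resampling. We assume likelihoods bounded above and away from zero, uniform exponential stability and an averaging condition on the data, and we let $M,K\to\infty$ over horizons much longer than $K$. Write $c=(e^L-1)/L$. The rule that swaps particles between the heaviest and the lightest processors sends $\sigma^2/(4\sinh^2(L/2))$ particles per processor and time step in the limit, where $\sigma^2$ depends only on the model and the data. Its time-averaged mean square error is $4\sinh^2(L/2)/L^2$ times that of the centralized filter. No exchange rule enforces the same bound with less than $1/(1+e^{-L})$ times this traffic. Among rules that swap particles in batches much smaller than $K$, both formulas are exactly optimal.
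\end{abstract}

\end{frontmatter}

\section{Introduction}

Resampling is the main obstacle to running a particle filter (PF) on parallel hardware. A popular way around it is the distributed resampling with non-proportional allocation (DRNA) scheme of Boli\'c {\em et al.} \cite{Bolic05}. Each of $M$ processing elements (PEs) resamples its own $K$ particles, keeps track of their aggregate weight, and periodically trades some of them with other PEs. The volume of this trade is set empirically, as a percentage of $K$. Values of 10\% and 50\% are common \cite{Demirel14}, and 90\% is used in \cite{Miguez16}.

M\'{\i}guez and V\'azquez \cite{Miguez16} analyzed the convergence of this filter, uniformly over time, under the hypothesis that the aggregate weights stay balanced. For a fixed exchange pattern the hypothesis is delicate: Heine and Whiteley \cite{Heine17} showed that a slightly stronger form of it can fail on a ring. The discussion in \cite{Miguez16} mentions an alternative, which is to watch the aggregate weights and enforce the required inequality with extra exchanges. The cost of doing so is not examined there.

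Adaptive interaction is known to give stability. Whiteley {\em et al.} \cite{Whiteley16} obtain time-uniform error bounds by controlling the effective sample size, and related schemes appear in \cite{Verge15,Lee16,Heine20}. Pairing large weights with small ones is proposed in \cite{Bolic05,Whiteley16}, and adaptive versions of DRNA are studied by simulation in \cite{Balasingam11,Demirel14}. Without adaptation, a large enough spectral gap of the interaction matrix is sufficient \cite{Sen22}, but in DRNA such a gap forces a fixed fraction of the particles to move. To our knowledge, these works neither compute the traffic of an adaptive exchange rule nor bound the traffic that every rule must incur.

In this paper we ask how many particles have to be exchanged so that, after every exchange step, no PE holds more than a fraction $c/M$ of the weight. We assume likelihoods bounded above and away from zero, uniform exponential stability and an averaging condition on the data. The limit is $M,K\to\infty$, with no relation between $M$ and $K$, over horizons much longer than $K$. Exchanges may link any two PEs, and they are planned before the local resampling step. Writing $c=(e^L-1)/L$, we prove that the greedy rule, which swaps particles between the heaviest and the lightest PEs, satisfies
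$$
\mbox{particles sent per PE and time step} \;\longrightarrow\; \frac{\sigma^2}{4\sinh^2(L/2)},
$$
$$
\frac{\mbox{time-averaged mean square error}}{\mbox{same for the centralized PF}} \;\longrightarrow\; \left(\frac{\sinh(L/2)}{L/2}\right)^2 .
$$
Here $\sigma^2$ is the constant that governs the variance of particle estimates of the log-likelihood \cite{Berard14}. The traffic needed is thus a fixed {\em number} of particles, however large $K$ is. The greedy rule is within a factor $1+e^{-L}<2$ of the cheapest rule that enforces the same bound. Among rules that keep the weights balanced by swapping particles in small batches, none attains a smaller $c$, or a smaller error, with the same traffic.

Section \ref{sFilter} describes the filter and the greedy rule. The results are stated and proved in Section \ref{sAnalysis}. Section \ref{sNumerical} evaluates the formulas and Section \ref{sConclusions} concludes.

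\section{A distributed particle filter with monitored exchanges} \label{sFilter}

\subsection{State space systems}

The state is a Markov chain on $\mX\subseteq\mathbb{R}^{d_x}$ with initial law $\tau_0$ and kernels $\tau_n$. The observations are fixed, and $g_n(x)$ is the likelihood of state $x$ at time $n$. We write $(h,\alpha)=\int h\,d\alpha$. The optimal filter is given by $\pi_0=\tau_0$ and $\pi_n=\Psi_n(\pi_{n-1})$, where
$$
(h,\Psi_n(\alpha))=\frac{((hg_n,\tau_n),\alpha)}{((g_n,\tau_n),\alpha)} .
$$
We set $\Psi_{n|t}=\Psi_n\circ\cdots\circ\Psi_{t+1}$, with $\Psi_{n|n}$ the identity.

\subsection{The filter and its exchange rule}

The following is the algorithm of \cite{Miguez16}, except that the exchange map is chosen online. The total number of particles is $N=MK$, and the exchange period $n_0\ge1$ is fixed.

\begin{algo} \label{alDPF}
DRNA filter with an exchange rule.
\begin{enumerate}
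\item Draw $x_0^{(m,k)}\sim\tau_0$ independently and set $w_0^{(m,k)}=1/N$, for $m=1,\ldots,M$ and $k=1,\ldots,K$.
\item At each time $n\ge1$:
\begin{enumerate}
\item Draw $\bar x_n^{(m,k)}\sim\tau_n(dx|x_{n-1}^{(m,k)})$ independently. Compute weights $\bar w_n^{(m,k)}\propto w_{n-1}^{(m,k)}g_n(\bar x_n^{(m,k)})$, normalized over all $N$ particles, and $\bar W_n^{(m)}=\sum_k\bar w_n^{(m,k)}$.
\item Choose a permutation $\beta_n$ of the indices $(m,k)$. It is the identity unless $n$ is a multiple of $n_0$.
\item Draw $\tilde x_n^{(m,k)}$ independently from $\sum_j\bar w_n^{(m,j)}\delta_{\bar x_n^{(m,j)}}/\bar W_n^{(m)}$.
\item Set $x_n^{\beta_n(m,k)}=\tilde x_n^{(m,k)}$, $w_n^{\beta_n(m,k)}=\bar W_n^{(m)}/K$ and $W_n^{(m)}=\sum_kw_n^{(m,k)}$.
\end{enumerate}
\end{enumerate}
\end{algo}

The output is $\pi_n^N=\sum_{m,k}w_n^{(m,k)}\delta_{x_n^{(m,k)}}$. An {\em exchange rule} is any way of carrying out step 2(b). It may use the model, the whole observation sequence, all the particles generated so far and auxiliary randomness. It is a {\em swap rule} if every $\beta_n$ is a product of disjoint transpositions.

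We call $\bar u_n^m=M\bar W_n^{(m)}$ and $u_n^m=MW_n^{(m)}$ the {\em loads} of the $m$-th PE before and after the exchange. Given $c>1$, a rule is {\em $c$-balanced} if
$$
\max_m u_n^m\le c\quad\mbox{a.s., whenever $n$ is a multiple of $n_0$.}
$$
Such a rule satisfies Assumption 3 of \cite{Miguez16} with $\epsilon=0$ and every $q$.

Each particle resampled at the $m$-th PE carries a load $\bar u_n^m/K$, whatever the outcome of step 2(c). The effect of a swap is therefore known in step 2(b), and the following rule can be used.

\begin{algo} \label{alGreedy}
Greedy rule with threshold $c>1$. When $n$ is a multiple of $n_0$, start from the loads $\bar u_n^m$ and repeat these steps until no load exceeds $c$.
\begin{enumerate}
\item Find a PE $l$ with the largest current load and a PE $m$ with the smallest one.
\item Let $\beta_n$ transpose an unused index of PE $l$ with an unused index of PE $m$.
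\item Subtract $(\bar u_n^l-\bar u_n^m)/K$ from the load of $l$ and add it to the load of $m$.
\end{enumerate}
\end{algo}

We refer to $l$ as a {\em donor} and to $m$ as a {\em recipient}.

\subsection{Traffic and accuracy}

Quantities indexed by $m$ are collected in row vectors. Functions act on them entrywise, and $\av{u}=M^{-1}\sum_mu^m$. Let $P_n(l,m)$ be the fraction of the particles of PE $l$ that $\beta_n$ assigns to PE $m$, and let $\theta_n^m=1-P_n(m,m)$, with $\theta_0=0$. The matrix $P_n$ is doubly stochastic, $u_n=\bar u_nP_n$ and $\av{u_n}=\av{\bar u_n}=1$.

For a horizon $T$, we write $\A[z_n]=T^{-1}\sum_{n=1}^TE[z_n]$. The {\em traffic}
$$
b=\A[K\av{\theta_n}]
$$
is the mean number of particles sent per PE and time step. For a bounded function $h$, the {\em error ratio} is
$$
R(h)=\frac{\A\left[|(h,\pi_n^N)-(h,\pi_n)|^2\right]}{\A\left[|(h,\pi_n^{N,\rm cen})-(h,\pi_n)|^2\right]},
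$$
where $\pi_n^{N,\rm cen}$ is the output of Algorithm \ref{alDPF} with all $N$ particles in a single PE. The {\em load distribution} is the probability measure $\nu$ defined by $(f,\nu)=\A[\av{f(u_n)}]$.

Unless stated otherwise, limits are taken along an arbitrary sequence of triples $(M,K,T)$, with a rule for each triple, such that
\begin{equation}
M\to\infty,\qquad K\to\infty,\qquad T/K\to\infty. \label{eqRegime}
\end{equation}
The rules are {\em gradual} if $\A[K\av{\theta_n^2}]\to0$. This holds, for instance, if $b$ is bounded and every PE sends $o(K)$ particles at a time.

\section{Analysis} \label{sAnalysis}

\subsection{Assumptions and preliminary results}

\begin{assumption} \label{asBounded}
There is $a<\infty$ such that $1/a\le g_n\le a$ for all $n$.
\end{assumption}

\begin{assumption} \label{asStable}
There are $C_0<\infty$ and $\lambda>0$ such that
$$
|(h,\Psi_{n|t}(\alpha))-(h,\Psi_{n|t}(\alpha'))|\le C_0e^{-\lambda(n-t)}\|h\|_\infty
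$$
for all $t\le n$, all probability measures $\alpha,\alpha'$ and all bounded $h$.
\end{assumption}

These are Assumptions 1 and 4 of \cite{Miguez16}, the latter with constants that do not depend on $\alpha,\alpha',h$. Sufficient conditions are given in \cite[Chapter 4]{DelMoral04}. Below, $C$ and the constants in $O(\cdot)$ may depend on the model, on $n_0$, on the balance threshold, and on the exponents and test functions in use. They never depend on $M$, $K$, $T$, $n$ or the rule.

Let $\bar g_n=g_n/((g_n,\tau_n),\pi_{n-1})$, $Q_nh=(\bar g_nh,\tau_n)$ and $Q_{t,n}=Q_{t+1}\cdots Q_n$, so that $(Q_{t,n}h,\pi_t)=(h,\pi_n)$. In the product
$$
Q_{t,n}1(x)=\prod_{j=t}^{n-1}(Q_{j+1}1,\Psi_{j|t}(\delta_x)),
$$
the $j$-th factor lies in $[a^{-2},a^2]$ and differs from $(Q_{j+1}1,\pi_j)=1$ by at most $Ce^{-\lambda(j-t)}$. Hence, as in \cite[Section 3]{Berard14}, the products are uniformly bounded and converge uniformly, as $n\to\infty$, to functions $H_t$ with
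\begin{equation}
1/C\le H_t\le C,\qquad Q_tH_t=H_{t-1},\qquad (H_t,\pi_t)=1. \label{eqH}
\end{equation}
Since $Q_{t,n}h(x)=Q_{t,n}1(x)\,(h,\Psi_{n|t}(\delta_x))$, we also have
\begin{equation}
\|h_{t,n}\|_\infty\le Ce^{-\lambda(n-t)}\|h\|_\infty,\quad\mbox{where}\quad h_{t,n}=Q_{t,n}(h-(h,\pi_n)). \label{eqDecay}
\end{equation}

Let $S_nh(x)$ be the variance of $\bar g_nh$ under $\tau_n(\cdot|x)$. Let $v_n'(h)=(S_nh,\pi_{n-1})$, with $v_0'=0$, and let $v_n''(h)$ be the variance of $h$ under $\pi_n$. With $v_n=v_n'+v_n''$, we define the bounded sequences
$$
\sigma_n^2=v_n(H_n),\qquad V_n(h)=\sum_{t=0}^nv_t(h_{t,n}).
$$
We say that a bounded sequence $s_n$ has {\em local mean} $s$ if
$$
\lim_{j\to\infty}\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Big|\frac1j\sum_{i=0}^{j-1}s_{n+i}-s\Big|=0 .
$$

\begin{assumption} \label{asMean}
The sequence $\sigma_n^2$ has a local mean $\sigma^2>0$. In statements about $R(h)$, the sequence $V_n(h)$ also has a positive local mean.
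\end{assumption}

\begin{remark}
Suppose that the model is time-homogeneous, the observations are stationary and ergodic, and the constants in Assumptions \ref{asBounded} and \ref{asStable} do not depend on the observations. Then $\sigma_n^2$ and $V_n(h)$ differ by vanishing terms from stationary ergodic sequences (cf.\ \cite[Section 3.4]{Berard14}), so their local means exist a.s.\ by the ergodic theorem.
\end{remark}

Step 2(a) multiplies a load by at most $a^2$. Under a $c$-balanced rule, all loads are therefore bounded by $\rho c$, where $\rho=a^{2n_0}$.

\begin{lemma} \label{lmGreedy}
If Assumption \ref{asBounded} holds and $K\ge\rho c/(c-1)$, then Algorithm \ref{alGreedy} is a well-defined $c$-balanced swap rule. Every donor $l$ and every recipient $m$ satisfy
$$
\bar u_n^l>c\ge u_n^l>c-\frac{\rho c}{K},\qquad \bar u_n^m<1,\qquad \bar u_n^m<u_n^m\le\min_iu_n^i+\frac{\rho c}{K}.
$$
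\end{lemma}

\noindent{\bf Proof.} See \ref{apGreedy}. $\qed$

\medskip
To describe the sampling noise, we introduce vectors with entries
$$
\mu_n^m(h)=M\sum_kw_n^{(m,k)}h(x_n^{(m,k)}),\qquad
\hat\mu_n^m(h)=M\sum_kw_{n-1}^{(m,k)}(\bar g_nh)(\bar x_n^{(m,k)}).
$$
We set $Z_n=\av{\hat\mu_n(1)}\in[a^{-2},a^2]$ and $\bar\mu_n=\hat\mu_n/Z_n$. Then $\mu_n(1)=u_n$, $\bar\mu_n(1)=\bar u_n$ and $\av{\mu_n(h)}=(h,\pi_n^N)$. The propagation and resampling errors are
$$
d_n(h)=\hat\mu_n(h)-\mu_{n-1}(Q_nh),\qquad r_n(h)=\mu_n(h)-\bar\mu_n(h)P_n,
$$
with $d_0=0$ and $r_0^m(h)=\mu_0^m(h)-(h,\pi_0)$.

Let $\bar\mF_n$ and $\mF_n$ be the histories up to steps 2(b) and 2(d) of time $n$, and suppose the rule is $c$-balanced. Given $\mF_{n-1}$, the entries of $d_n(h)$ are independent, and each is a sum of $K$ independent centered terms bounded by $C\|h\|_\infty/K$. The same holds for $r_n(h)$ given $\bar\mF_n$, because $\beta_n$ is $\bar\mF_n$-measurable. If $\xi$ is either vector, the Marcinkiewicz--Zygmund inequality gives, conditionally and for every $p\ge1$,
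\begin{equation}
\|\xi^m\|_p\le C\|h\|_\infty K^{-1/2},\qquad\|\av{\xi}\|_p\le C\|h\|_\infty N^{-1/2}. \label{eqMZ}
\end{equation}
We write $\tn{\xi}_p=(E\av{|\xi|^p})^{1/p}$ and $\delta_n=K^{-1/2}+E\av{\theta_n}+E\av{\theta_{n-1}}$, with $\delta_0=K^{-1/2}$. Note that $\A[\delta_n]\le K^{-1/2}+2b/K$.

\begin{lemma} \label{lmErrors}
Let Assumptions \ref{asBounded} and \ref{asStable} hold and let the rule be $c$-balanced. For all $M,K,n,p\ge1$ and $\|h\|_\infty\le1$:
\begin{enumerate}
\item[(a)] $\tn{\mu_n(h)-(h,\pi_n)u_n}_p\le CK^{-1/2}$ and $\|\av{\mu_n(h)}-(h,\pi_n)\|_p\le CN^{-1/2}$. The same bounds hold with $\bar\mu_n,\bar u_n$ in place of $\mu_n,u_n$.
\item[(b)] $\tn{\bar u_n-u_{n-1}}_p+\tn{(\bar u_n-c)^+}_p\le CK^{-1/2}$ and $\tn{u_n-u_{n-1}}_1\le C\delta_n$.
\item[(c)] The vectors $KE[d_n(h)^2|\mF_{n-1}]-v_n'(h)u_n^2$ and $KE[r_n(h)^2|\bar\mF_n]-v_n''(h)u_n^2$ have norm $\tn{\cdot}_1$ at most $C\delta_n$.
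\item[(d)] $\left|N\|(h,\pi_n^N)-(h,\pi_n)\|_2^2-V_n(h)E\av{u_n^2}\right|\le C\sum_{t=0}^ne^{-\lambda(n-t)}\delta_t$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} See \ref{apErrors}. $\qed$

\medskip
The second bound in (a) is uniform convergence over time at the Monte Carlo rate. Bounds of this kind are known for filters with a controlled effective sample size \cite{Whiteley16}, and here it serves only as a tool.

We close with an averaging principle. If $s_n$ has local mean $s$, and $z_n$ are numbers with $|z_n|\le C$ and $|z_n-z_{n-1}|\le C\delta_n$, then
\begin{equation}
\A[s_nz_n]=s\,\A[z_n]+(1+b)\,o(1). \label{eqAvg}
\end{equation}
To see this, average $(s_n-s)z_n$ over $j$ consecutive shifts of $n$ and replace $z_{n+i}$ by $z_n$. This gives
$$
|\A[(s_n-s)z_n]|\le C\,\A\Big[\Big|\frac1j\sum_{i<j}s_{n+i}-s\Big|\Big]+Cj\Big(\A[\delta_n]+\frac1T\Big).
$$
Divide by $1+b$, take the limit \eqref{eqRegime} and let $j\to\infty$ to obtain \eqref{eqAvg}. Applying Lemma \ref{lmErrors}(d) and \eqref{eqAvg} to the distributed filter, and to the centralized one (for which $u_n=1$ and $\theta_n=0$), we find
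\begin{equation}
R(h)=\int x^2\nu(dx)+(1+b)\,o(1). \label{eqR}
\end{equation}

\subsection{A balance equation}

Sampling noise spreads the loads and the exchanges have to undo this. We measure the spread with functionals of the form
\begin{equation}
G(u)=\frac1\Lambda\log\int\exp\left\{\Lambda\av{f_x(u)}\right\}\omega(dx). \label{eqG}
\end{equation}
Here $\Lambda>0$ and $\omega$ is a finite nonzero measure. The functions $f_x:[0,\infty)\to\mathbb{R}$ and their first three derivatives are bounded on bounded intervals, uniformly in $x$. Let $\omega_u$ be the probability measure proportional to $\exp\{\Lambda\av{f_x(u)}\}\omega(dx)$ and let $F_u=\int f_x\,\omega_u(dx)$. Then $M\,\partial G/\partial u^m=F_u'(u^m)$. When $\omega$ is a unit point mass, $G(u)=\av{f(u)}$ and $F_u=f$.

\begin{lemma} \label{lmBalance}
Let Assumptions \ref{asBounded}--\ref{asMean} hold and let the rules be $c$-balanced. Define $\Phi_n(u)=G(u)-G(uP_n)$. Then
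\begin{equation}
\A[K\Phi_n(\bar u_n)]=\frac{\sigma^2}{2}\,\A\left[\av{u_n^2F_{u_n}''(u_n)}\right]+(1+b)\,o(1). \label{eqBalance}
\end{equation}
The same identity holds with $\min(\bar u_n,c)$ in place of $\bar u_n$.
\end{lemma}

\noindent{\bf Proof.} All the vectors at which we evaluate $G$ have entries in a fixed bounded interval. On that interval, $F_u'$ and $F_u''$ are bounded and Lipschitz, and they change by at most $C\av{|u-u'|}$ when $u$ is replaced by $u'$.

We first show that $\Phi_n$ is insensitive to small perturbations. Since $P_n$ is doubly stochastic, $|(uP_n)^m-u^m|\le C\theta_n^m$, and therefore
$$
M\Big|\frac{\partial\Phi_n}{\partial u^m}\Big|=\Big|F_u'(u^m)-\sum_lP_n(m,l)F_{uP_n}'((uP_n)^l)\Big|\le C(\theta_n^m+\av{\theta_n}).
$$
Let $u,u'$ be any random vectors with $\tn{u-u'}_4\le CK^{-1/2}$. Using $|u-u'|\le K^{-1/4}+K^{3/4}|u-u'|^4$ and $\theta_n^m\le1$, we get
\begin{equation}
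KE|\Phi_n(u)-\Phi_n(u')|\le CK^{-1/4}\left(1+KE\av{\theta_n}\right). \label{eqReplace}
\end{equation}
By Lemma \ref{lmErrors}(b), the last assertion of the lemma thus follows from \eqref{eqBalance}.

The loads are not martingales between exchanges, so we twist them by $H_n$, in the spirit of \cite{Whiteley14}. Let
$$
y_n=\mu_n(H_n)/\av{\mu_n(H_n)},\qquad\bar y_n=\bar\mu_n(H_n)/\av{\bar\mu_n(H_n)}.
$$
By \eqref{eqH} and Lemma \ref{lmErrors}(a), $\tn{y_n-u_n}_4+\tn{\bar y_n-\bar u_n}_4\le CK^{-1/2}$. A time step consists of the transitions $y_{n-1}\to\bar y_n\to\bar y_nP_n\to y_n$. Because $Q_nH_n=H_{n-1}$, the first and the third have the form
$$
y\to y'=\frac{y+\xi}{1+\av{\xi}},\quad\mbox{with}\quad\xi=\frac{d_n(H_n)}{\av{\mu_{n-1}(H_{n-1})}}\quad\mbox{and}\quad\xi=\frac{r_n(H_n)}{\av{\bar\mu_n(H_n)}},
$$
respectively. In both cases $\xi$ is bounded and $1+\av{\xi}\ge1/C$.

Let $E'$ denote expectation given $\mF_{n-1}$ in the first case and given $\bar\mF_n$ in the second. Put $\varepsilon=K^{-3/2}+N^{-1}$ and $e=y'-y$, so that
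$$
e=(\xi-y\av{\xi})(1-\av{\xi})+O(\av{\xi}^2).
$$
Conditional independence gives $E'[\xi^m\av{\xi}]=O(1/N)$. With \eqref{eqMZ}, it follows that
$$
E'[e^m]=O(\varepsilon),\qquad E'[(e^m)^2]=E'[(\xi^m)^2]+O(\varepsilon),\qquad E'|e^m|^3=O(\varepsilon).
$$
Let $I_x=\av{f_x(y')}-\av{f_x(y)}$. Taylor's formula yields $E'[I_x]=\frac12\av{f_x''(y)E'[\xi^2]}+O(\varepsilon)$. It also yields $I_x=\av{f_x'(y)\xi}+O(|\av{\xi}|+\av{\xi^2})$, whence $E'[I_x^2]=O(\varepsilon)$. Now
$$
G(y')-G(y)=\frac1\Lambda\log\int e^{\Lambda I_x}\omega_y(dx)=\int I_x\,\omega_y(dx)+O\Big(\int I_x^2\,\omega_y(dx)\Big),
$$
and consequently $E'[G(y')]-G(y)=\frac12\av{F_y''(y)E'[\xi^2]}+O(\varepsilon)$.

In both transitions $\tn{y-u_n}_1\le C\delta_n$, and the denominator of $\xi$ is within $CN^{-1/2}$ of 1 in $L_1$. We insert Lemma \ref{lmErrors}(c) and add up the three transitions to obtain
$$
KE[G(y_n)-G(y_{n-1})]=-KE[\Phi_n(\bar y_n)]+\frac{\sigma_n^2}{2}z_n+O(\delta_n+M^{-1}),
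$$
where $z_n=E\av{u_n^2F_{u_n}''(u_n)}$. The average of the left hand side over $n\le T$ is $O(K/T)$. On the right hand side, \eqref{eqReplace} lets us replace $\bar y_n$ by $\bar u_n$, and \eqref{eqAvg} applies to $z_n$ by Lemma \ref{lmErrors}(b). This proves \eqref{eqBalance}. $\qed$

\subsection{Cost and accuracy of the greedy rule}

Given $c>1$, define $L>0$ and $\ell\in(0,1)$ by
$$
c=\frac{e^L-1}{L},\qquad\ell=ce^{-L}.
$$
Then $1/\ell-1/c=L$ and $L(c-\ell)=4\sinh^2(L/2)$. Let
$$
\nu_c(dx)=\frac{1_{[\ell,c]}(x)}{Lx^2}\,dx,\qquad b_c=\frac{\sigma^2}{4\sinh^2(L/2)},\qquad R_c=\left(\frac{\sinh(L/2)}{L/2}\right)^2 .
$$
The measure $\nu_c$ has mass 1, mean 1 and second moment $(c-\ell)/L=R_c$.

The greedy rule fixes the upper end of the range of the loads, but the lower end is free and might oscillate over time. The next lemma is the key to excluding this. It bounds the rate at which load is transferred,
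$$
J=\A\left[K\av{(\bar u_n-u_n)^+}\right].
$$
The proof is a smoothed maximum principle for the function $x\mapsto\av{(x-u)^+}$. Integrated profiles are compared in a similar spirit in \cite{Carinci16}.

\begin{lemma} \label{lmFlux}
Under Assumptions \ref{asBounded}--\ref{asMean}, the greedy rule satisfies $\limsup J\le\sigma^2/(2L)$.
\end{lemma}

\noindent{\bf Proof.} Choose $c'\in(1,c)$, with associated constants $L'$ and $\ell'$, and $\kappa\in(1,c/c')$. Let $x_0=\kappa\ell'$, $x_1=\kappa c'$ and $x_2\in(x_1,c)$. The function
$$
U(x)=\frac{\kappa}{L'}\Big(\frac{x}{x_0}-1-\log\frac{x}{x_0}\Big)\ge0
$$
satisfies
$$
x^2U''(x)=\kappa/L',\qquad U'(x_0)=0,\qquad U'(x_1)=1,\qquad U(x_1)=x_1-\kappa .
$$
Take $\eta\in(0,1/2)$ with $3\eta<\kappa-1$ and $(1-\eta)c>x_2$. Let $\zeta$ be a random variable with mean 1 and a smooth density $q$ supported in $[1-\eta,1+\eta]$, and put $\psi(x,w)=E(x-w\zeta)^+$. This function is smooth for $x>0$, $w\ge0$ and convex in $w$, with $0\le\partial_x\psi\le1$ and $-1\le\partial_w\psi\le0$. It equals $x-w$ if $(1+\eta)w\le x$ and vanishes if $(1-\eta)w\ge x$. Moreover,
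\begin{equation}
w^2\partial_w^2\psi=x^2\partial_x^2\psi, \label{eqHomog}
\end{equation}
since both sides equal $x^2q(x/w)/w$.

We use the functional \eqref{eqG} with $f_x(w)=\psi(x,w)-U(x)$ and $\omega(dx)=x^{-2}dx$ on $[x_0,c]$. For a vector $u\ge0$ with $\av{u}=1$, write $D(x)=\av{f_x(u)}$ and $u_*=\min_mu^m\le1$.

We first bound the right hand side of \eqref{eqBalance}. We have $D'(x_0)\ge0\ge D'(c)$, so
$$
\int_{x_0}^cD''e^{\Lambda D}dx=\left[D'e^{\Lambda D}\right]_{x_0}^c-\Lambda\int_{x_0}^c(D')^2e^{\Lambda D}dx\le0 .
$$
By \eqref{eqHomog}, this gives
\begin{equation}
\av{u^2F_u''(u)}=\int x^2(D''+U'')\,d\omega_u\le\kappa/L'. \label{eqNoise}
\end{equation}

Next we locate $\omega_u$. Jensen's inequality gives $D(x_1)\ge x_1-1-U(x_1)=\kappa-1$. If $x\le u_*+2\eta$, then $D(x)\le(x-(1-\eta)u_*)^+\le3\eta$. If $x\ge x_2$, then $D(x)\le D(x_1)-\int_{x_1}^{x_2}(U'-1)$. In both regions, $D(x_1)-D(x)$ is at least a positive constant that does not depend on $u$. As $D$ is Lipschitz uniformly in $u$, we can fix $\Lambda$ so large that
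$$
\omega_u\left(\{x:\ u_*+2\eta<x<x_2\}\right)\ge1-\eta\quad\mbox{for every $u$.}
$$
For large $K$, it follows that $F_u'(w)\le-(1-\eta)$ when $w\le u_*+\rho c/K$, and that $F_u'(w)\ge-\eta$ when $w\ge c-\rho c/K$. By Lemma \ref{lmGreedy}, these two bounds apply, with $u=u_n$, to the recipients and the donors, respectively. Since $G$ is convex,
$$
\Phi_n(\bar u_n)=G(\bar u_n)-G(u_n)\ge\av{F_{u_n}'(u_n)(\bar u_n-u_n)}\ge(1-2\eta)\av{(\bar u_n-u_n)^+}.
$$

Each swap moves two particles and transfers a load of at least $(c-1)/K$, so $b\le2J/(c-1)$. Lemma \ref{lmBalance} and \eqref{eqNoise} now yield
$$
(1-2\eta)J\le\frac{\sigma^2\kappa}{2L'}+(1+J)\,o(1).
$$
Hence $\limsup J\le\sigma^2\kappa/(2L'(1-2\eta))$. We conclude by letting $\eta\to0$, $\kappa\to1$ and $c'\to c$. $\qed$

\begin{theorem} \label{thGreedy}
Let Assumptions \ref{asBounded}--\ref{asMean} hold and let $c>1$. In the limit \eqref{eqRegime}, the greedy rule with threshold $c$ is gradual, and
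$$
b\to b_c,\qquad R(h)\to R_c,\qquad\nu\to\nu_c\ \mbox{ weakly.}
$$
\end{theorem}

\noindent{\bf Proof.} To a swap at time $n$ between a donor $l$ and a recipient $m$, attach the point $(s,s',t,t')=(\bar u_n^l,u_n^l,\bar u_n^m,u_n^m)$. Give mass $1/M$ to each such point and apply $\A$. This defines a measure $\gamma$ on $[0,\rho c]^4$ with total mass $b/2$ and $\int(s-t)\,d\gamma=J$. By Lemma \ref{lmFlux} these masses are bounded. It is therefore enough to consider a subsequence along which $\gamma$ and $\nu$ converge weakly. We denote the limits by $\gamma_\infty$ and $\nu_\infty$, and the limit of $J$ by $J_\infty$.

By Lemma \ref{lmErrors}(b), $\nu_\infty$ is a probability measure on $[0,c]$, and its mean is 1. By Lemma \ref{lmGreedy}, $t\le t'\le1<c=s'\le s$ on the support of $\gamma_\infty$.

For smooth $f$, let $f[s,s']=\int_0^1f'(s+z(s'-s))\,dz$ be the divided difference. A swap transfers the load $(s-t)/K$, hence
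$$
K\av{f(\bar u_n)-f(u_n)}=\frac1M\sum_{\rm swaps}(s-t)\left(f[s,s']-f[t,t']\right).
$$
On the support of $\gamma_\infty$ we have $f[s,s']-f[t,t']=\int f''(x)k(x)\,dx$, where the trapezoid $k=k_{s,s',t,t'}$ equals 1 on $[t',s']$, vanishes outside $[t,s]$ and is linear in between. We apply Lemma \ref{lmBalance} with $G(u)=\av{f(u)}$. As $f''$ is an arbitrary smooth function, we obtain
\begin{equation}
\frac{\sigma^2}{2}x^2\nu_\infty(dx)=\phi(x)\,dx,\qquad\phi(x)=\int(s-t)k(x)\,d\gamma_\infty\le J_\infty\le\frac{\sigma^2}{2L}. \label{eqProfile}
\end{equation}
Consequently,
$$
1-\ell=\int(x-\ell)\,\nu_\infty(dx)\le\int_\ell^c\frac{x-\ell}{Lx^2}\,dx=1-\ell .
$$
Equality forces $\nu_\infty$ to vanish on $[0,\ell)$ and to have density $1/(Lx^2)$ on $[\ell,c]$. Thus $\nu_\infty=\nu_c$, and \eqref{eqR} gives $R(h)\to R_c$.

Returning to \eqref{eqProfile}, we see that $J_\infty=\sigma^2/(2L)$ and $\phi=J_\infty1_{[\ell,c]}$ a.e. Since $0\le k\le1$, this requires $k=1_{[\ell,c]}$ a.e., for $\gamma_\infty$-almost every point. So $\gamma_\infty$ is concentrated at $(c,c,\ell,\ell)$, and $b\to2J_\infty/(c-\ell)=b_c$. Finally, $\theta_n^m\le|u_n^m-\bar u_n^m|/(c-1)$, whence
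$$
\A[K\av{\theta_n^2}]\le\frac1{c-1}\int(s-s'+t'-t)\,d\gamma\to0.\quad\qed
$$

\subsection{Lower bounds}

The first bound places no restriction on the permutations or on the size of the batches.

\begin{theorem} \label{thAll}
Let Assumptions \ref{asBounded}--\ref{asMean} hold. In the limit \eqref{eqRegime}, any $c$-balanced exchange rules satisfy
$$
\liminf b\ge\frac{b_c}{1+e^{-L}} .
$$
\end{theorem}

\noindent{\bf Proof.} Let $x_-=ce^{-2L}$, so that $c-x_-=(c-\ell)(1+e^{-L})$. We have
$$
\int_{x_-}^c\frac{x-\ell}{x^2}\,dx=2L-2\sinh L<0,\qquad B:=\int_\ell^c\frac{x-\ell}{x^2}\,dx=L(1-\ell)>0 .
$$
Hence there is a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $[0,x_-]$ and to 1 on $[\ell,\infty)$, such that $\int_0^c\chi(x)(x-\ell)x^{-2}dx=0$. Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=\chi(x)(x-\ell)/x^2$. Then $f=0$ on $[0,x_-]$, $-B\le f'\le0$ on $[0,c]$, and $x^2f''(x)\ge x-\ell$ for all $x\ge0$. Lemma \ref{lmBalance}, with $G(u)=\av{f(u)}$, gives
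\begin{equation}
\A[K\Phi_n(\min(\bar u_n,c))]\ge\frac{\sigma^2}{2}(1-\ell)-(1+b)\,o(1). \label{eqNeed}
\end{equation}

Let $u=\max(x_-,\min(\bar u_n,c))$. Raising the small entries to $x_-$ leaves the first term of $\Phi_n$ unchanged. It cannot increase the subtracted term, because $f$ is nonincreasing on $[0,c]$. So $\Phi_n(\min(\bar u_n,c))\le\Phi_n(u)$.

Put $p^m=f[u^m,(uP_n)^m]\in[-B,0]$. In the sums below there is one term for each particle that moves from a PE $l$ to a different PE $m$. Every PE sends as many particles as it receives, so $\sum(p^l-p^m)=0$ and
\begin{align*}
K\Phi_n(u)&=\frac1M\sum(u^l-x_-)(p^l-p^m)\le\frac{c-x_-}{M}\sum(p^l-p^m)^+\\
&=\frac{c-x_-}{2M}\sum|p^l-p^m|\le\frac{(c-x_-)B}{2}\,K\av{\theta_n}.
\end{align*}
Comparing with \eqref{eqNeed}, we get $\liminf b\ge\sigma^2/(L(c-x_-))$, which is the claim. $\qed$

\medskip
For gradual swap rules the factor $1+e^{-L}$ can be removed, and the greedy rule also minimizes the error.

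\begin{theorem} \label{thGradual}
Let Assumptions \ref{asBounded}--\ref{asMean} hold and let $c>1$. In the limit \eqref{eqRegime}, consider gradual swap rules that are $c_1$-balanced for some fixed $c_1<\infty$. If $\limsup b\le b_c$, then
$$
c_1\ge c\qquad\mbox{and}\qquad\liminf R(h)\ge R_c .
$$
In particular, gradual $c$-balanced swap rules satisfy $\liminf b\ge b_c$.
\end{theorem}

\noindent{\bf Proof.} Let $u=\min(\bar u_n,c_1)$. To each particle that moves from PE $l$ to a different PE $m$ at time $n$, attach the point $(s,t)=(u^l,u^m)$ with mass $1/M$, and apply $\A$. This defines a measure of mass $b$ on $[0,c_1]^2$. Moves come in opposite pairs, so for $G(u)=\av{f(u)}$ Taylor's formula gives
$$
K\Phi_n(u)=\frac1{2M}\sum(u^l-u^m)(f'(u^l)-f'(u^m))+O(K\av{\theta_n^2}).
$$
Let $\gamma$ and $\nu_\infty$ be weak limits of this measure and of $\nu$ along any common subsequence. By Lemma \ref{lmBalance} and graduality,
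\begin{equation}
\sigma^2\int x^2f''(x)\,\nu_\infty(dx)=\int(s-t)(f'(s)-f'(t))\,d\gamma \label{eqLimit}
\end{equation}
for every smooth $f$. Mass on the diagonal does not affect \eqref{eqLimit}. We may thus move all of it to $(1,1)$, and add more there so that $\gamma$ has total mass $b_c$.

Take $f'(x)=-1/(x+\eta)$, then $f'(x)=\log(x+\eta)$, then $f'(x)=x$, and let $\eta\downarrow0$ using monotone convergence. The first choice shows that $st>0$ $\gamma$-a.e. With $\Delta=|\log(s/t)|$ and $m_2=\int x^2d\nu_\infty$, the three choices give
\begin{equation}
\int4\sinh^2\frac\Delta2\,d\gamma\le\sigma^2,\qquad\int|s-t|\,\Delta\,d\gamma=\sigma^2,\qquad\int(s-t)^2d\gamma=\sigma^2m_2 . \label{eqThree}
\end{equation}
As functions of $4\sinh^2(\Delta/2)$, the quantities $\Delta^2$ and $\Delta(1-e^{-\Delta})$ have derivatives
$$
\frac{\Delta}{\sinh\Delta}\qquad\mbox{and}\qquad\frac1{e^\Delta+1}+\frac{\Delta}{e^{2\Delta}-1},
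$$
which are positive and decreasing. Both functions are therefore increasing and concave. Under the probability measure $\gamma/b_c$, the mean of $4\sinh^2(\Delta/2)$ is at most $4\sinh^2(L/2)$, so Jensen's inequality yields
$$
\int\Delta^2d\gamma\le b_cL^2=\frac{\sigma^2}{R_c},\qquad\int\Delta(1-e^{-\Delta})\,d\gamma\le b_cL(1-e^{-L})=\frac{\sigma^2}{c}.
$$

We apply these bounds to the middle identity in \eqref{eqThree}. Since $|s-t|\le c_1(1-e^{-\Delta})$, we get $\sigma^2\le c_1\sigma^2/c$, i.e., $c_1\ge c$. The Cauchy--Schwarz inequality gives $\sigma^4\le\sigma^2m_2\cdot\sigma^2/R_c$, i.e., $m_2\ge R_c$. By \eqref{eqR}, $\liminf R(h)\ge R_c$.

For the last assertion, suppose that $b$ tends to a limit below $b_c$ along a subsequence. By continuity, this limit is at most $b_{c''}$ for some $c''>c$. The first part then gives $c\ge c''$, a contradiction. $\qed$

\subsection{Discussion}

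Theorems \ref{thGreedy} and \ref{thGradual} identify the exact trade-off between communication and accuracy for balanced gradual swap rules. Eliminating $L$, the largest efficiency $1/R$ that can be attained with limiting traffic $b$ is
$$
\frac{4b}{\sigma^2}\,{\rm arsinh}^2\left(\frac{\sigma}{2\sqrt b}\right).
$$
It does not depend on $n_0$ or $h$, and the greedy rule attains a point of this curve without knowing $\sigma^2$. Since \eqref{eqRegime} imposes no relation between $M$ and $K$, the formulas also hold, up to an error that vanishes as $K$ grows, when $M\to\infty$ with $K$ fixed, as in \cite{Miguez16}.

For large $b$, the optimal error ratio is $1+\sigma^2/(12b)+O(b^{-2})$. For comparison, pairing PEs without regard to their loads would formally correspond to $\gamma=b\,\nu_\infty\otimes\nu_\infty$ in \eqref{eqLimit}. This is the mean-field model of Bouchaud and M\'ezard \cite{Bouchaud00}, for which $m_2=(1-\sigma^2/(2b))^{-1}$ if $b>\sigma^2/2$. It suggests that monitoring saves a factor of six in traffic at high accuracy. The comparison is only heuristic, because such rules need not be $c$-balanced. The density of $\nu_c$ is a truncated form of Zipf's law, which is known to arise from reflected multiplicative noise \cite{Gabaix99}.

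The results have three limitations. First, when large batches or general permutations are allowed, we have located the minimal traffic only between $b_c/(1+e^{-L})$ and $b_c$. The two bounds are both asymptotic to $\sigma^2/(c\log c)$ as $c\to\infty$, but we do not claim that the upper one is optimal for fixed $c$. Second, the lower bounds concern Algorithm \ref{alDPF}, in which the resampled particles of a PE have equal weights and are routed before their values are known. They say nothing about other distributed filters. Third, the traffic counts particles only. Monitoring also requires one scalar from each PE every $n_0$ steps, namely the aggregate weight that is used to form the global estimate, and the PEs must be told whom to swap with.

\section{Numerical values} \label{sNumerical}

The table below evaluates the limits of Section \ref{sAnalysis}. It does not come from simulations.

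\begin{center}
\begin{tabular}{cccccc}
\hline
$c$ & $L$ & $\ell$ & $b_c/\sigma^2$ & $R_c$ & $1+e^{-L}$\\
\hline
1.5 & 0.763 & 0.700 & 1.638 & 1.049 & 1.466\\
2 & 1.256 & 0.569 & 0.556 & 1.139 & 1.285\\
4 & 2.337 & 0.387 & 0.118 & 1.546 & 1.097\\
10 & 3.615 & 0.269 & 0.028 & 2.692 & 1.027\\
\hline
\end{tabular}
\end{center}

As an example, let the states be independent with law $\tau$ and let $g_n=g$. Then $H_n=1$ and $\sigma^2=(g^2,\tau)/(g,\tau)^2-1$. Consider a binary sensor that reports a detection at every step, with $g=0.9$ on a set of prior probability $0.1$ and $g=0.01$ elsewhere, so that $\sigma^2\approx7.27$. With $c=2$, each PE sends about four particles per time step in the limit, and the mean square error is 14\% above that of the centralized PF. With $c=4$, each PE sends $0.86$ particles per time step, which is within 10\% of the minimum over all rules.

\section{Conclusions} \label{sConclusions}

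We have computed the cost of enforcing balanced aggregate weights in the DRNA filter by online monitoring. Under Assumptions \ref{asBounded}--\ref{asMean} and in the limit \eqref{eqRegime}, the greedy rule exchanges a bounded number of particles per PE and time step, and its traffic, error and load distribution have closed forms. It is exactly optimal among balanced gradual swap rules, and its traffic is within a factor $1+e^{-L}$ of optimal among all $c$-balanced rules. The exact constant for unrestricted rules remains open, as does the case of a threshold $c$ that grows with $M$.

\appendix

\section{Proof of Lemma \ref{lmGreedy}} \label{apGreedy}

By induction over the exchange times, $\bar u_n^m\le\rho c$ for all $m$. A swap therefore transfers at most $\rho c/K\le c-1$. While some load exceeds $c$, the smallest load is below 1, because the mean is 1. After a swap, the recipient thus has load below $1+\rho c/K\le c$, and the donor has load above $c-\rho c/K\ge1$.

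It follows, by induction over the swaps, that no PE plays both roles. Hence donors have $\bar u_n^l>c$, recipients have $\bar u_n^m<1$, every transfer is positive and the smallest load never decreases. A recipient had the smallest load just before its last swap, which gives the upper bound on $u_n^m$.

A donor that has used all of its $K$ indices has a load equal to an average of initial loads of recipients. This is less than 1, which is impossible. Similarly, a recipient that has used all its indices would have load above $c$. So unused indices are always available. Each swap consumes two of them, and the procedure terminates. $\qed$

\section{Proof of Lemma \ref{lmErrors}} \label{apErrors}

All the claims are trivial for bounded $N$, so we take $N$ larger than a suitable constant. The definitions give
$$
\mu_n(h)=Z_n^{-1}\left[\mu_{n-1}(Q_nh)+d_n(h)\right]P_n+r_n(h).
$$
Let $Z_{t,n}=Z_{t+1}\cdots Z_n$. Iterating, and using $(h_{0,n},\pi_0)=0$, we obtain
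\begin{equation}
\mu_n(h)-(h,\pi_n)u_n=\sum_{t=0}^nZ_{t,n}^{-1}\left[r_t(h_{t,n})+Z_t^{-1}d_t(h_{t,n})P_t\right]P_{t+1}\cdots P_n, \label{eqExpand}
\end{equation}
where the term with $d_0$ is absent.

To control $Z_{t,n}^{-1}$, put $Y_n=\av{\mu_n(H_n)}\in[1/C,C]$. By \eqref{eqH},
$$
Z_nY_n=Y_{n-1}+\av{d_n(H_n)}+Z_n\av{r_n(H_n)}.
$$
Given $\mF_{n-1}$, the ratio $Z_nY_n/Y_{n-1}\in[1/C,C]$ thus has mean 1 and variance at most $C/N$. By Taylor's formula, its conditional moment of order $-p$ is at most $1+C/N$. The product of these ratios from $t+1$ to $n$ is $Z_{t,n}Y_n/Y_t$, so
\begin{equation}
\|Z_{t,n}^{-1}\|_p\le Ce^{C(n-t)/N}\le Ce^{\lambda(n-t)/2}. \label{eqZ}
\end{equation}

(a) Doubly stochastic matrices preserve $\av{\cdot}$ and do not increase $\av{|\cdot|^p}$. This holds pathwise, so the dependence of $P_t$ on the particles is harmless. The two bounds follow from \eqref{eqExpand} by the Minkowski and Cauchy--Schwarz inequalities, together with \eqref{eqDecay}, \eqref{eqMZ} and \eqref{eqZ}. For the barred quantities, use
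$$
\bar\mu_n(h)-(h,\pi_n)\bar u_n=Z_n^{-1}\left[\mu_{n-1}(h_{n-1,n})+d_n(h_{n,n})\right],\qquad(h_{n-1,n},\pi_{n-1})=0 .
$$

(b) We have $Z_n\bar u_n=\mu_{n-1}(Q_n1)+d_n(1)$ and $(Q_n1,\pi_{n-1})=1$. By (a) and \eqref{eqMZ}, $\|Z_n-1\|_p\le CN^{-1/2}$ and $\tn{\bar u_n-u_{n-1}}_p\le CK^{-1/2}$. Summing over the at most $n_0$ steps since the previous exchange time (or time 0) bounds $(\bar u_n-c)^+$. The last claim follows from $|u_n^m-\bar u_n^m|\le C\theta_n^m$.

(c) By conditional independence,
\begin{align*}
KE[d_n^m(h)^2|\mF_{n-1}]&=K\sum_k\big(Mw_{n-1}^{(m,k)}\big)^2S_nh(x_{n-1}^{(m,k)}),\\
KE[r_n^m(h)^2|\bar\mF_n]&=\sum_lP_n(l,m)\left[\bar u_n^l\bar\mu_n^l(h^2)-\bar\mu_n^l(h)^2\right].
\end{align*}
In the first line, $KMw_{n-1}^{(m,k)}$ is bounded, and it equals $u_{n-1}^m+O(\theta_{n-1}^m)$ for all but $K\theta_{n-1}^m$ values of $k$. The sum is therefore $u_{n-1}^m\mu_{n-1}^m(S_nh)+O(\theta_{n-1}^m)$. The second line equals $\bar u_n^m\bar\mu_n^m(h^2)-\bar\mu_n^m(h)^2+O(\theta_n^m)$. It remains to apply (a) and (b).

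(d) Averaging \eqref{eqExpand} over the PEs removes the matrices $P_t$. From the identity $Z_{t,n}^{-1}-1=\sum_{j=t+1}^nZ_{t,j}^{-1}(1-Z_j)$ and \eqref{eqZ}, we get $\|Z_{t,n}^{-1}-1\|_4\le Ce^{\lambda(n-t)/2}N^{-1/2}$. Hence
$$
\Big\|(h,\pi_n^N)-(h,\pi_n)-\sum_{t=0}^n\big(\av{d_t(h_{t,n})}+\av{r_t(h_{t,n})}\big)\Big\|_2\le\frac CN .
$$
The entries of all the vectors $d_t$ and $r_t$ in this sum are mutually orthogonal in $L_2$. By (c) and \eqref{eqDecay}, $N$ times the second moment of the sum is
$$
\sum_{t=0}^nKE\av{d_t(h_{t,n})^2+r_t(h_{t,n})^2}=\sum_{t=0}^n\left[v_t(h_{t,n})E\av{u_t^2}+O\big(e^{-2\lambda(n-t)}\delta_t\big)\right].
$$
Finally, $v_t(h_{t,n})\le Ce^{-2\lambda(n-t)}$, and $|E\av{u_t^2}-E\av{u_n^2}|\le C\sum_{j=t+1}^n\delta_j$ by (b). Since $N^{-1/2}\le\delta_n$, the claim follows. $\qed$

\end{document}
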